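\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}

\begin{document}
\begin{center}
\bfseries A sign argument for non-negative matrix factorization\\ with generalized dual divergence
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
A short proof is given of the theorem of Devarajan (2019) that multiplicative updates for non-negative matrix factorization never increase generalized dual Kullback-Leibler divergence, and preserve its value exactly at stationary points. The entries of a factor are moved toward their updated values at a common relative speed, each stopping when it arrives. Every entry still in motion then moves against the sign of its own partial derivative, and both assertions follow. No auxiliary function, Jensen's inequality or passage to a limit is needed. One argument covers the whole family of models, including the gamma and Poisson models, and allows zero entries.

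\section{Dual Kullback-Leibler divergence and its derivative}
The {\it Kullback-Leibler} ($KL$) divergence between two Gaussian, Poisson, gamma or inverse Gaussian distributions of equal dispersion is a multiple of a $\beta$-divergence between their means (Basu et al., 1998; F\'evotte \& Idier, 2011). Exchanging the two means gives what Devarajan (2019) calls {\it generalized dual $KL$ divergence}, indexed by $\alpha=2-\beta$. We need only its derivative, so we define it by an integral. Let
\begin{equation}
\psi(x)=\frac{x^{1-\alpha}}{1-\alpha}\quad(\alpha\neq1),\qquad \psi(x)=\log x\quad(\alpha=1).
\end{equation}
This function is continuous and strictly increasing on its domain $I$, which is $[0,\infty)$ for $\alpha<1$ and $(0,\infty)$ for $\alpha\ge1$. For $x,v\in I$, put
\begin{equation}
\label{eq:d}
d_\alpha(x\|v)=\int_v^x\{\psi(y)-\psi(v)\}\,dy,
\qquad\text{so that}\qquad
\frac{\partial}{\partial x}d_\alpha(x\|v)=\psi(x)-\psi(v).
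\end{equation}
Evaluating the integral gives the familiar expressions
\begin{equation}
d_\alpha(x\|v)=
\begin{cases}
\dfrac{x^{2-\alpha}-(2-\alpha)xv^{1-\alpha}+(1-\alpha)v^{2-\alpha}}{(1-\alpha)(2-\alpha)}, & \alpha\notin\{1,2\},\\[2ex]
x\log(x/v)-x+v, & \alpha=1,\\[.5ex]
\log(v/x)+x/v-1, & \alpha=2.
\end{cases}
\end{equation}

\section{Motivating a proof without auxiliary functions}
In non-negative matrix factorization (NMF), a non-negative $p\times n$ matrix $V$ is approximated by a product of non-negative matrices $W_{p\times k}$ and $H_{k\times n}$. The cost considered here is
\begin{equation}
\label{eq:D}
D^d_\alpha(WH\|V)=\sum_{i,j}d_\alpha\bigl((WH)_{ij}\,\|\,V_{ij}\bigr).
\end{equation}
The measure in equation (3.1) of Devarajan (2019) equals (\ref{eq:D}) for $\alpha\in\{1,2\}$, and equals (\ref{eq:D}) times $|(1-\alpha)(2-\alpha)|$ otherwise. This positive constant affects neither monotonicity nor stationarity.

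Lee \& Seung (2001) proved monotonicity in the Gaussian case, $\alpha=0$, by exhibiting the update as the minimizer of an auxiliary function lying above the cost. De Pierro (1993) had used this method in tomography. Dhillon \& Sra (2006) built an auxiliary function from Jensen's inequality for Bregman divergences with $WH$ in the first argument. That class contains (\ref{eq:D}), and theirs is the simplest earlier argument known to us. Related constructions for other or larger classes of costs appear in F\'evotte \& Idier (2011), Cichocki et al.\ (2011), Zhao \& Tan (2016) and, recently, Hood \& Schein (2026). Devarajan (2019) uses one auxiliary function for $\alpha\notin[1,2]$ and another for $1<\alpha<2$, refers to Devarajan \& Cheung (2014) for $\alpha=2$, and reaches $\alpha=1$ by a limit. The assertion about stationary points is stated there without a separate argument.

All of these proofs bound the cost by a second function. We instead join the old factor to the new one by a path on which the signs of the relevant partial derivatives are evident. Sign arguments are known for small multiplicative steps in positive linear programming, where the step size prevents these derivatives from changing sign along a straight segment (Allen-Zhu \& Orecchia, 2014). The NMF step can be arbitrarily large, and a different path is required. Ours stops the coordinates in order of the size of their relative changes, much as coordinates are sorted in the extension of a set function due to Lov\'asz (1983). We have not seen it used to prove monotonicity of NMF updates.

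\section{A unified proof based on signs}
Zero entries are allowed in $V$, $W$ and $H$. We assume only that the formulas make sense: the entries of $V$ and $WH$ lie in $I$, and the denominators in the updates are non-zero. As usual, the factors are updated in turn, each with the other held at its current value. A pair $(W,H)$ is {\it stationary} if the partial derivative of (\ref{eq:D}) with respect to every non-zero entry of $W$ and $H$ vanishes. For positive factors this says that the gradient is zero; factors with zeros are discussed in \S\ref{sec:zero}. The following is Theorem 1 of Devarajan (2019), with each fraction inverted and its exponent negated.

\begin{theorem}
\label{thm:main}
Let $\alpha\in\mathbb{R}\setminus\{1\}$. Neither of the updates
\begin{equation}
\label{eq:H}
H^{+}_{aj}=H_{aj}\left(\frac{\sum_i W_{ia}V_{ij}^{1-\alpha}}{\sum_i W_{ia}(WH)_{ij}^{1-\alpha}}\right)^{1/(1-\alpha)}
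\end{equation}
and
\begin{equation}
\label{eq:W}
W^{+}_{ia}=W_{ia}\left(\frac{\sum_j H_{aj}V_{ij}^{1-\alpha}}{\sum_j H_{aj}(WH)_{ij}^{1-\alpha}}\right)^{1/(1-\alpha)}
\end{equation}
increases $D^d_\alpha(WH\|V)$. The two updates leave its value unchanged if and only if $(W,H)$ is stationary.
\end{theorem}

\begin{proof}
Fix $W$. A column $h$ of $H$, with corresponding column $v$ of $V$, contributes $F(h)$ to the cost, where $F(u)=\sum_i d_\alpha((Wu)_i\|v_i)$. Write its update as $h^+_a=r_ah_a$. By (\ref{eq:H}),
\begin{equation}
\label{eq:r}
\sum_iW_{ia}\,\psi\bigl(r_a(Wh)_i\bigr)=\sum_iW_{ia}\,\psi(v_i),
\end{equation}
and so, by (\ref{eq:d}),
\begin{equation}
\label{eq:grad}
\partial_aF(u)=\sum_iW_{ia}\Bigl\{\psi\bigl((Wu)_i\bigr)-\psi\bigl(r_a(Wh)_i\bigr)\Bigr\}.
\end{equation}
Zero entries of $h$ do not move, so we use (\ref{eq:grad}) only when $h_a>0$, and retain only its terms with $W_{ia}>0$. There is at least one such term because the denominator in (\ref{eq:H}) is non-zero, and each has $(Wh)_i\ge W_{ia}h_a>0$.

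Suppose that $h^+\ne h$. For $s\ge0$, define
\begin{equation}
\label{eq:path}
u_a(s)=h_a\cdot\bigl(\text{the point of }[1-s,\,1+s]\text{ nearest to }r_a\bigr).
\end{equation}
This piecewise linear path starts at $h$ and first reaches $h^+$ at some time $S>0$. The entries of $Wu(s)$ stay in $I$, since all $r_a$ are non-negative, and are positive if $0\notin I$. Moreover $(1-s)h\le u(s)\le(1+s)h$ entrywise. Away from the finitely many corners of the path, we therefore have
\[
\begin{aligned}
u_a'(s)>0&\ \Longrightarrow\ r_a>1+s\ \Longrightarrow\ (Wu(s))_i<r_a(Wh)_i\ \Longrightarrow\ \partial_aF(u(s))<0,\\
u_a'(s)<0&\ \Longrightarrow\ r_a<1-s\ \Longrightarrow\ (Wu(s))_i>r_a(Wh)_i\ \Longrightarrow\ \partial_aF(u(s))>0.
\end{aligned}
\]
The second step holds for every retained $i$ because $W\ge0$, and the third follows from (\ref{eq:grad}) because $\psi$ is strictly increasing. Some coordinate is moving until time $S$, so
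\[
\frac{d}{ds}F(u(s))=\sum_a u_a'(s)\,\partial_aF(u(s))<0
\]
for all but finitely many $s\in(0,S)$. Hence $F(h^+)<F(h)$.

Summing over columns, (\ref{eq:H}) strictly lowers the cost unless it fixes $H$. Setting $u=h$ in (\ref{eq:grad}) shows that $\partial_aF(h)$ has the sign of $1-r_a$ when $h_a>0$. Thus $H$ is fixed exactly when the partial derivatives at its non-zero entries vanish. The same statements for (\ref{eq:W}) follow by transposition. Consequently the two updates preserve the cost if and only if neither factor changes, that is, if and only if $(W,H)$ is stationary.
\end{proof}

\subsection{Special Cases}
The Gaussian ($\alpha=0$), gamma ($\alpha=2$) and inverse Gaussian ($\alpha=3$) models are covered directly by Theorem~\ref{thm:main}. For the Poisson model, only the formula for the multiplier changes.

\subsubsection{Poisson Model}
The next statement is Theorem 2 of Devarajan (2019).

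\begin{theorem}
For $\alpha=1$, both conclusions of Theorem~\ref{thm:main} hold for the updates
\begin{equation}
\label{eq:PH}
H^+_{aj}=H_{aj}\exp\left(\frac{\sum_iW_{ia}\log\{V_{ij}/(WH)_{ij}\}}{\sum_iW_{ia}}\right)
\end{equation}
and
\begin{equation}
W^+_{ia}=W_{ia}\exp\left(\frac{\sum_jH_{aj}\log\{V_{ij}/(WH)_{ij}\}}{\sum_jH_{aj}}\right).
\end{equation}
\end{theorem}

\begin{proof}
The multiplier $r_a$ in (\ref{eq:PH}) is positive and satisfies (\ref{eq:r}) with $\psi=\log$, and its denominator is non-zero only if some $W_{ia}>0$. The preceding proof used nothing else about the update.
\end{proof}

\subsubsection{Factors with Zero Entries}
\label{sec:zero}
When $V$ and the initial factors are positive, so are all iterates, and stationarity has its ordinary meaning throughout. At a zero entry, the Karush-Kuhn-Tucker conditions would additionally require a non-negative partial derivative. The theorem would be false under that reading. For example, take $\alpha=0$ and
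\[
W=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad
H=\begin{pmatrix}2&2&2\\1&0&0\end{pmatrix},\qquad
V=\begin{pmatrix}3&3&1\\2&1&3\end{pmatrix}.
\]
The gradients with respect to $W$ and $H$ are
\[
(WH-V)H^{T}=0,\qquad W^{T}(WH-V)=\begin{pmatrix}0&0&0\\0&-1&1\end{pmatrix}.
\]
Both updates fix this pair, although the derivative at $H_{22}=0$ is negative. The restriction to non-zero entries in the definition of stationarity is therefore necessary.

\section{Comparing the Proofs}
In our notation, the argument of Dhillon \& Sra (2006) introduces
\begin{equation}
G(u)=\sum_{i,a}\frac{W_{ia}h_a}{(Wh)_i}\;d_\alpha\!\left(\frac{u_a}{h_a}(Wh)_i\,\Big\|\,v_i\right).
\end{equation}
One checks that $G(h)=F(h)$, proves $F\le G$ by Jensen's inequality, differentiates $G$ to see that $h^+$ is a critical point, and uses convexity of $G$ to conclude that $h^+$ minimizes it. The assertion about stationary points then calls for uniqueness of this minimizer and for $\nabla G(h)=\nabla F(h)$. Zero values of $h_a$ or $(Wh)_i$ must be removed before $G$ can be written down.

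Equation (\ref{eq:r}) is the critical point equation of $G$, so it is not new. It is also the only part of that argument that we keep. We read it as the statement $\partial_aF(r_ah)=0$ about the cost itself: rescaling the {\it whole} column by $r_a$ makes its $a$th partial derivative vanish. That derivative is then negative below $r_ah$ and positive above it. The function $G$, the majorization and the minimization are all replaced by the entrywise bounds $(1-s)h\le u(s)\le(1+s)h$, and strict decrease comes from the same comparison as monotonicity.

Stopping each coordinate on arrival is what makes this work. If $k=2$, $W$ and $h$ are positive and $1<r_1<r_2$, then (\ref{eq:grad}) gives $\partial_1F(h^+)>0$. On the straight segment from $h$ to $h^+$, the first coordinate would finish its journey moving uphill.

\section{Applications}
The proof applies to shortened steps. Replace $r_a$ in (\ref{eq:path}) by any $\rho_a$ between $1$ and $r_a$. Then $\rho_a>1+s$ implies $r_a>1+s$, and $\rho_a<1-s$ implies $r_a<1-s$, so the cost again does not increase. This recovers monotonicity when the multipliers are raised to powers in $(0,1]$, or when only some entries are updated.

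It also applies to some costs that are not convex. Let $F$ be continuously differentiable on the positive orthant, with each partial derivative non-decreasing in every variable. Suppose that $h$ is positive and that $r_a>0$ satisfies $\partial_aF(r_ah)=0$ for each $a$. Along (\ref{eq:path}), a rising coordinate has $u(s)\le r_ah$ and hence $\partial_aF(u(s))\le0$, while a falling coordinate satisfies the reverse inequalities. Thus $F(h^+)\le F(h)$. The hypothesis on $F$ holds, for instance, when a penalty $\lambda\sum_{a<b}u_au_b$ with $\lambda\ge0$ is added to the cost of a column.

\section{Conclusions}
Monotonicity of the dual divergence updates, together with the case of equality, follows from one formula for the gradient and one path. Beyond equation (\ref{eq:r}) for the multipliers, the argument uses only that the factors are non-negative and that $\psi$ is strictly increasing, which is why it is the same for every real $\alpha$. Since the cost is non-negative, its values along the iteration converge. As in the original theorem, no assertion is made about convergence of the factors themselves.

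\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Allen-Zhu, Z. \& Orecchia, L. (2014). Using optimization to solve positive LPs faster in parallel. arXiv:1407.1925.
\item Basu, A., Harris, I.R., Hjort, N.L. \& Jones, M.C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika}, 85, 549--559.
\item Cichocki, A., Cruces, S. \& Amari, S. (2011). Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization. {\it Entropy}, 13, 134--170.
\item De Pierro, A.R. (1993). On the relation between the ISRA and the EM algorithm for positron emission tomography. {\it IEEE Transactions on Medical Imaging}, 12, 328--333.
\item Devarajan, K. (2019). Non-negative matrix factorization based on generalized dual divergence. arXiv:1905.07034.
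\item Devarajan, K. \& Cheung, V.C.K. (2014). On nonnegative matrix factorization algorithms for signal-dependent noise with application to electromyography data. {\it Neural Computation}, 26, 1128--1168.
\item Dhillon, I.S. \& Sra, S. (2006). Generalized nonnegative matrix approximations with Bregman divergences. {\it Advances in Neural Information Processing Systems}, 18, 283--290.
\item F\'evotte, C. \& Idier, J. (2011). Algorithms for nonnegative matrix factorization with the $\beta$-divergence. {\it Neural Computation}, 23, 2421--2456.
\item Hood, J. \& Schein, A. (2026). Near-universal multiplicative updates for nonnegative einsum factorization. arXiv:2602.02759.
\item Lee, D.D. \& Seung, H.S. (2001). Algorithms for non-negative matrix factorization. {\it Advances in Neural Information Processing Systems}, 13, 556--562.
\item Lov\'asz, L. (1983). Submodular functions and convexity. In {\it Mathematical Programming: The State of the Art}, Springer, 235--257.
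\item Zhao, R. \& Tan, V.Y.F. (2016). A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization. arXiv:1609.00951.
\end{list}

\end{document}
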